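\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{exa}[dfn]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HD}{\mathrm{HD}}
\newcommand{\EH}{\mathrm{EH}}
\newcommand{\BD}{\mathrm{BD}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\de}{\delta}
\newcommand{\La}{\Lambda}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\lead}{lead}
\newcommand{\bs}{\hfill $\blacksquare$}

\title{Stable diagrams of point clouds and their distortion:\\ almost tight logarithmic bounds at polynomial size}
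\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mergegram of Elkin and Kurlin is stable under Hausdorff perturbations of a point cloud and is stronger than 0D persistence.
This paper finds, up to a factor $\log\log n$, how strong any stable diagram of polynomial size can be.
Fix $m\geq 2$ and compare clouds in $\R^m$ by the Hausdorff distance minimized over isometries.
There is a stable diagram with polynomially many dots whose bottleneck distance recovers this distance within a factor $O(\log n)$ whenever one of the clouds has at most $n$ points.
Conversely, every stable diagram with polynomially many dots loses a factor $\Omega(\log n/\log\log n)$, and so does every stable vector in a normed space of polynomial dimension.
The construction is probabilistic and does not come with a fast algorithm.
\end{abstract}

\section{Introduction: inverse stability and overview of the results}
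\label{sec:intro}

A stability theorem in Topological Data Analysis says that close clouds have close diagrams.
Recognizing a shape from a noisy sample also needs the converse: close diagrams should come only from clouds that are close after an isometry.

\begin{exa}
\label{exa:line}
The mergegram \cite{EK20} has one dot (birth, death) for every cluster that appears when balls grow around the given points.
Take $A=\{0,1,3,7\}$ and $B=\{0,2,3,7\}$ in $\R$.
In both clouds two points merge at the radius $0.5$, a third point joins them at $1$, and the last one joins at $2$.
So both mergegrams equal
$$\{(0,0.5),\ (0,0.5),\ (0,1),\ (0.5,1),\ (0,2),\ (1,2),\ (2,+\infty)\}.$$
The clouds are not isometric, because only $A$ has two points at the distance $6$.
\bs
\end{exa}

Elkin and Kurlin showed that 0D persistence can be strengthened while keeping a small diagram and a stability constant independent of the cloud sizes.
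Example~\ref{exa:line} shows that there is room to go further.
We ask where this process ends.
The strength of a stable diagram is measured by its \emph{distortion}, the largest factor by which the bottleneck distance underestimates the Hausdorff distance between optimally aligned clouds.
The mergegram has infinite distortion.
\medskip

The contributions are listed below for any fixed ambient dimension $m\geq 2$.
\smallskip

\noindent$\bullet$
Theorem~\ref{thm:lower} proves that a stable diagram with at most $N\geq n$ dots has distortion $\Omega\big(\log^2 n/(\log N\log\log n)\big)$ on clouds of at most $n$ points.
The same holds for vectors in any normed space of dimension $N$.
So a constant distortion needs size $n^{\Omega(\log n/\log\log n)}$, already in the plane.
\smallskip

\noindent$\bullet$
Theorems~\ref{thm:vector} and~\ref{thm:diagram} prove the existence of stable vectors and diagrams of polynomial size with distortion $O(\log n)$.
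One diagram serves all cloud sizes, and no general position is assumed.
At polynomial size the two bounds differ only by a factor $O(\log\log n)$.
\smallskip

\noindent$\bullet$
Corollary~\ref{cor:sets}(a) is the main tool for the upper bound.
Under the Hausdorff distance, the subsets of $\ell_\infty^d$ with at most $k$ points embed into $\ell_\infty$ of dimension $(kd)^{O(1)}$ with distortion $O(\log k)$.

\section{Related work on isometry invariants and metric embeddings}
\label{sec:review}

The sequel \cite{EK21} to \cite{EK20} asks for strong isometry invariants that are continuous, independent of the cloud size and fast to compute.
It also recovers a dendrogram in general position from its mergegram.
D{\l}otko, Senge and Stefanou \cite{DSS} extended the mergegram and its stability to filtrations.
Solomon, Wagner and Bendich \cite{SWB} proved inverse theorems for collections of persistence diagrams indexed by subsets of a cloud.
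\medskip

Widdowson and Kurlin \cite{WK} found complete Lipschitz invariants for clouds of equal size.
Sverdlov, Rosen and Dym \cite{SRD} built bi-Lipschitz vectors for the Procrustes matching distance between clouds of a fixed size, in the plane and, under extra assumptions, in higher dimensions.
Blum-Smith et al.\ \cite{BDMQV} estimate distortions of orbit spaces in a Hilbert space.
\medskip

Without isometries, the Hausdorff distance was embedded into $\ell_\infty$ by Farach-Colton and Indyk \cite{FI}, in a dimension that depends on the aspect ratio.
Backurs and Sidiropoulos \cite{BS} removed this dependence at the cost of dimension and distortion $n^{O(n+m)}$.
None of the works above determines how the distortion of an isometry invariant must grow with $n$ when the bottleneck distance or an arbitrary norm is allowed.
\medskip

Our lower bound follows the Fourier approach of Khot and Naor \cite{KN} to quotient spaces.
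Product measures with rapidly decaying levels were used for $\ell_\infty$ by Andoni, Croitoru and P\u{a}tra\c{s}cu \cite{ACP}.
For spectral obstructions to all norms of low dimension, see Naor \cite{Naor}.
\medskip

Our upper bound uses the mistake trees of Littlestone \cite{Lit}, whose relevance to stability was shown in \cite{BLM}, and a dichotomy similar to that of Indyk \cite{Ind}.
It also uses the exponential mechanism \cite{MT} and exponential clocks \cite{BNS}.
Aligning clouds by farthest points goes back at least to \cite{GMO}.
Storing coordinates in well separated dots is an idea of Bubenik and Wagner \cite{BW}.

\section{Stable invariants of point clouds and their distortion}
\label{sec:definitions}

A \emph{cloud} is a finite non-empty subset of $\R^m$.
We write $\log$ for the logarithm to base 2.

\begin{dfn}[distances HD and EH]
The \emph{Hausdorff distance} $\HD(A,B)$ between finite non-empty subsets of a metric space is the least $\de$ such that every point of either set is within $\de$ of the other set.
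For clouds, set $\EH(A,B)=\min_g\HD(g(A),B)$ over all isometries $g$ of $\R^m$.
This is a metric on isometry classes of clouds.
\bs
\end{dfn}

\begin{dfn}[diagrams and the distance BD]
A \emph{diagram} is a finite multiset of \emph{dots} $(b,d)\in\R^2$ with $b<d$.
The \emph{bottleneck distance} $\BD$ between diagrams is the least $\de$ admitting a partial matching in which matched dots are within $\de$ of each other and unmatched dots are within $\de$ of the diagonal, both in the maximum norm.
\bs
\end{dfn}

\begin{dfn}[stable invariant and distortion]
A map $\Phi$ from clouds to a metric space is a \emph{stable invariant} if $\dist(\Phi(A),\Phi(B))\leq\EH(A,B)$.
Equivalently, $\Phi$ is preserved by isometries and is 1-Lipschitz for $\HD$.
Its \emph{distortion} on clouds of at most $n\geq 2$ points is the least $\La\in[1,+\infty]$ such that $\EH(A,B)\leq\La\dist(\Phi(A),\Phi(B))$ for all such clouds.
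\bs
\end{dfn}

\section{A lower bound for all stable diagrams and vectors}
\label{sec:lower}

\begin{thm}[unavoidable distortion]
\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $m\geq 2$ and $N\geq n\geq 4$.
Let $\Phi$ be a stable invariant of clouds of at most $n$ points in $\R^m$.
Let its values be either diagrams with at most $N$ dots or vectors in a real normed space of dimension at most $N$.
Then $\Phi$ has distortion
$$\La\geq\frac{c\log^2 n}{\log N\,\log\log n}.$$
\end{thm}

The hard clouds consist of many concentric wavy rings, arranged in rows that share a frequency.
Shifting the phases of the rows usually changes the isometry class, but this can be detected only by comparing many rows at once.
A small perturbation weakens the signal from every row, and these losses multiply.
\medskip

Set $L=\log n$ and
$$u=\lceil 3\log N\rceil,\qquad s=\Big\lfloor\frac{L}{16\log L}\Big\rfloor,\qquad D=\Big\lfloor\frac{sL}{6u}\Big\rfloor.$$
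Since $\La\geq 1$, it suffices to prove $\La\geq D/18$ when $n$ is large and $D\geq 1$.
Note that $uD\leq L^2$ and $D\leq L$.
Choose a prime $q\in[n^{1/3},2n^{1/3}]$ and set
$$M=\lceil\log 4q\rceil,\qquad H=14uD,\qquad p=2^{-4-2u/s},\qquad J=\lceil 2p^{-D}\ln(10M)\rceil.$$
As $u/s\geq 4$, we have $p^{-D}\leq 2^{3uD/s}\leq\sqrt n$.
Hence $qMJ+1\leq n$ for large $n$.

\begin{lem}[frequencies without short relations]
\label{lem:frequencies}
There is $f\in\Z_q^M$ such that $a\cdot f\not\equiv 0\pmod q$ for every non-zero $a\in\{-H,\dots,H\}^M$ with at most $s$ non-zero entries.
In particular, all $f_i\neq 0$.
\end{lem}
\begin{proof}
There are at most $(M(2H+1))^s\leq L^{5s}<q$ such vectors $a$.
Each is non-zero modulo $q$, so a uniformly random $f$ satisfies $a\cdot f\equiv 0$ with probability $1/q$.
\end{proof}

\begin{dfn}[wheel $A(x)$]
\label{dfn:wheel}
Let $\zeta=\exp(2\pi\sqrt{-1}/q)$ and $\Omega=\{l\zeta^t \mid l=0,\dots,D,\ t\in\Z_q\}\subset\mathbb{C}$.
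A random point of $\Omega$ has the modulus $l$ with probability proportional to $p^l$, and a uniform $t$.
Let $\mu$ be the product measure on matrices $x\in\Omega^{M\times J}$.
The group $\Gamma=\Z_q^M$ acts on matrices by $(\theta x)_{ij}=\zeta^{\theta_i}x_{ij}$ and preserves $\mu$.

Fix $R$ sufficiently large in terms of $n$, and set $R_{ij}=R+4D((i-1)J+j)$.
The \emph{wheel} $A(x)\subset\mathbb{C}=\R^2\subset\R^m$ consists of the origin and the $qMJ$ points
$$\big(R_{ij}+\mathrm{Re}(x_{ij}\zeta^{f_it})\big)\,\zeta^t,\qquad 1\leq i\leq M,\quad 1\leq j\leq J,\quad t\in\Z_q.$$
This point lies on the \emph{ring} $(i,j)$ and on the \emph{spoke} $t$.
\bs
\end{dfn}

The definition gives $\HD(A(x),A(y))\leq\max_{i,j}|x_{ij}-y_{ij}|$.
Viewing $f$ as an element of $\Gamma$, we get $A(fx)=\zeta^{-1}A(x)$.
Hence $\Phi(A(fx))=\Phi(A(x))$.

\begin{lem}[shifted wheels are distant]
\label{lem:far}
For independent $x\sim\mu$ and uniform $\theta\in\Gamma$, we have $\EH(A(x),A(\theta x))\geq D/3$ with probability at least $0.4$.
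\end{lem}
\begin{proof}
Set $y=\theta x$ and $\de=D/3$.
Suppose that $\HD(g(A(x)),A(y))<\de$ for an isometry $g$ of $\R^m$.
Then $g(0)$ is within $\de$ of some $b\in A(y)$, and all of $A(y)$ is within $R+4DMJ+D+2\de$ of $b$.
For large $R$, any non-zero point of $A(y)$ is farther than $1.5R$ from another point of its ring, so $b=0$.
The linear part $U$ of $g$ therefore satisfies $\HD(U(A(x)),A(y))<2\de$.

The map $U$ preserves norms, and norms on different rings differ by at least $2D$.
So $U$ sends the point on the ring $(i,j)$ and the spoke $t$ to within $2\de$ of a point on the same ring and some spoke $t'$.
Then $|U\zeta^t-\zeta^{t'}|\leq 4\de/(R-D)$.
For large $R$, this forces $t'$ to depend only on $t$, and forces $\zeta^t\mapsto\zeta^{t'}$ to preserve the finitely many distances between the roots of unity.
Hence $t'=\pm t+t_0$ for some $t_0\in\Z_q$.

Let $y'_{ij}$ be $y_{ij}\zeta^{f_it_0}$ for the sign $+$, and its conjugate for the sign $-$.
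Comparing norms gives $|\mathrm{Re}((x_{ij}-y'_{ij})\zeta^{f_it})|<2\de$ for all $t$.
The mean square of the left side over $t$ is $|x_{ij}-y'_{ij}|^2/2$, because $2f_i\neq 0$ in $\Z_q$.
Thus
\begin{equation}
\label{eq:aligned}
|x_{ij}-y'_{ij}|<2\sqrt2\,\de<D\quad\text{for all }i,j.
\end{equation}

An entry of $x$ has modulus $D$ with probability at least $p^D/2$.
By the choice of $J$, all rows contain such an entry with probability at least $0.9$.
Fix such an $x$, a sign and $t_0$.
Then \eqref{eq:aligned} confines each $\zeta^{\theta_i}$ to an arc of length $2\pi/3$, which has probability at most $1/2$.
Summing over the signs and $t_0$ gives the probability at most $2q\cdot 2^{-M}\leq 1/2$.
\end{proof}

\begin{dfn}[perturbations $T$ and $S$]
\label{dfn:noise}
Consider the following random step on $\Omega$.
With probability $1/(1+p)$, the modulus $l$ becomes $\max\{l-1,0\}$.
Otherwise it becomes $\min\{l+1,D\}$.
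The phase is kept, except that a point leaving $0$ gets a uniform phase.
For a function $F$ of matrices, let $TF(x)$ be the expected value of $F$ after an independent step in every entry of $x$.

Set $b=\lfloor q/(7uD)\rfloor$.
Let $\eta\in\Gamma$ have independent coordinates, each a sum of $u$ independent uniform elements of $\{0,\dots,b-1\}$.
Set $SF(x)=\mathbb{E}F(\eta x)$.
\bs
\end{dfn}

Since $2\pi ubD/q<1$, the value $STF(x)$ is an average of values $F(x')$ with $\HD(A(x),A(x'))\leq 2$.

\begin{lem}[perturbations erase phase shifts]
\label{lem:smoothing}
Let $F$ map $\Omega^{M\times J}$ to a Euclidean space and satisfy $F(fx)=F(x)$.
Then there is a $\Gamma$-invariant function $G$ with $\|STF-G\|\leq N^{-3}\|F\|$ in $L_2(\mu)$.
\end{lem}
\begin{proof}
The step on $\Omega$ is reversible for the measure in Definition~\ref{dfn:wheel}.
Its symmetrized matrix has entries at most $\sqrt p$ along the $q$ rays and at most $\sqrt{p/q}$ between $0$ and its $q$ neighbours.
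Its only diagonal entries are at $0$ and at the tips of the rays, where they are at most $p$.
Removing the diagonal entry at $0$ is a change of rank one and leaves a matrix of norm at most $2\sqrt p+\sqrt p+p\leq 4\sqrt p$.
So the step has norm at most $\sigma=4\sqrt p=2^{-u/s}$ on functions of mean zero.
The same holds for its $J$-th tensor power $T_i$, which acts on the $i$-th row.

After complexifying, decompose $F=\sum_a F_a$ orthogonally, where $F_a(\theta x)=\zeta^{a\cdot\theta}F_a(x)$ and $a$ has integer entries in $(-q/2,q/2)$.
The assumption on $F$ gives $F_a=0$ unless $a\cdot f\equiv 0$.
The contractions $S$ and $T_i$ commute with $\Gamma$, so they preserve this decomposition.
Take $a\neq 0$ with $a\cdot f\equiv 0$.
Lemma~\ref{lem:frequencies} leaves two cases.

In the first case $a$ has more than $s$ non-zero entries.
If $a_i\neq 0$, any function of type $a$ has mean zero over the $i$-th row when the other rows are fixed.
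Hence $\|TF_a\|\leq\sigma^s\|F_a\|=2^{-u}\|F_a\|$.

In the second case some $|a_i|>H$.
Since $b\geq q/H$, we have
$$\Big|\frac1b\sum_{t<b}\zeta^{a_it}\Big|\leq\frac{1}{b\,|\sin(\pi a_i/q)|}\leq\frac{q}{2b|a_i|}\leq\frac12.$$
So $S$ multiplies functions of type $a$ by a number of modulus at most $2^{-u}$.

As $2^{-u}\leq N^{-3}$, the function $G=STF_0$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Phi_x=\Phi(A(x))$ and take $x$ and $y=\theta x$ as in Lemma~\ref{lem:far}.
Both matrices have the law $\mu$.
We show that $\dist(\Phi_x,\Phi_y)\leq 6$ with probability at least $0.8$.
Together with Lemma~\ref{lem:far}, this gives $\La\geq D/18$.
\smallskip

\emph{Vectors.}
By John's theorem \cite{John}, the given norm $\|\cdot\|_*$ admits a Euclidean norm with $\|v\|_*\leq|v|\leq\sqrt N\|v\|_*$.
Apply Lemma~\ref{lem:smoothing} to $F(x)=\Phi_x-\Phi_0$, which has $|F|\leq D\sqrt N$.
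By Markov's inequality, $|STF-G|\leq 1$ at both $x$ and $y$ with probability at least $1-2D^2N^{-5}\geq 0.8$.
Stability gives $\|STF-F\|_*\leq 2$ everywhere.
Since $G(x)=G(y)$, we get $\|\Phi_x-\Phi_y\|_*\leq 6$.
\smallskip

\emph{Diagrams.}
Tile the plane by half-open unit squares, and let $F(x)$ list the numbers of dots of $\Phi_x$ in all squares.
Only finitely many squares are ever used, and $|F|\leq N$.
By Lemma~\ref{lem:smoothing}, $|STF-G|\leq 1/(11\sqrt N)$ at both $x$ and $y$ with probability at least $1-242N^{-3}\geq 0.8$.
In this event $|STF(x)-STF(y)|\leq 2/(11\sqrt N)$.

Take any collection $E$ of dots of $\Phi_x$ that are farther than $5$ from the diagonal.
Let $Q$ be the union of the at most $25N$ squares meeting the closed $2$-neighbourhood of $E$.
By stability, every diagram $\Phi_{x'}$ in the average $STF(x)$ has at least $|E|$ dots in $Q$.
By the Cauchy--Schwarz inequality, the diagrams $\Phi_{y'}$ in the average $STF(y)$ have at least $|E|-10/11$ dots in $Q$ on average.
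So one of them has at least $|E|$ dots in $Q$.
These dots are within $3$ of $E$, hence farther than $2$ from the diagonal.
As $\BD(\Phi_{y'},\Phi_y)\leq 2$, the diagram $\Phi_y$ has at least $|E|$ dots within $5$ of $E$.

By Hall's theorem, all dots of $\Phi_x$ farther than $5$ from the diagonal can be matched to distinct dots of $\Phi_y$ within the distance $5$.
The same holds with $x,y$ swapped.
The Mendelsohn--Dulmage theorem \cite{MD} says that if two vertex sets on opposite sides of a bipartite graph are each covered by a matching, then one matching covers both.
Hence $\BD(\Phi_x,\Phi_y)\leq 5$.
\end{proof}

The same proof covers several diagrams with $N$ dots in total, compared by the largest of their bottleneck distances: give each diagram its own tiling.
Dots with an infinite death are handled by unit intervals of births.
\medskip

A mergegram also scales together with its cloud.
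For $m\geq 3$, a counting argument shows that this property costs much more than a logarithm.

\begin{prop}[diagrams that scale with a cloud]
\label{prop:scaling}
Fix $m\geq 3$.
Let a stable invariant $\Phi$ assign diagrams with at most $N\geq 2$ dots to clouds of at most $n$ points, with $\Phi(tA)=t\Phi(A)$ for all $t>0$.
Then its distortion is $\La=\Omega(n^{1/2-1/m}/\sqrt{\log N})$.
\end{prop}
\begin{proof}
If $A\subset[0,1]^m$ and $t>1$, then $\BD(\Phi(A),t\Phi(A))\leq(t-1)\sqrt m$.
For $t$ close to $1$, a dot $z$ can be matched only to $tz$, so $\Phi(A)\subset[-\sqrt m,\sqrt m]^2$.

Set $w=\lfloor n^{1/m}\rfloor$ and $\de=1/(10w)$, and consider the non-empty subsets of the grid $\{1/w,\dots,1\}^m$.
The isometries that bring some point of the unit cube within $\de$ of this cube fall into $w^{O(1)}$ classes whose members differ by at most $\de$ on the cube.
Given a subset $A$, each class brings it within the Hausdorff distance $\de$ of at most one subset.
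So there are $2^{w^m}/w^{O(1)}$ subsets with pairwise distances $\EH>\de$.
Their diagrams must have different counts of dots in a tiling by squares of side $\de/\La$.
There are only $(N+1)^{O(w^2\La^2)}$ possible counts, hence $w^m=O(w^2\La^2\log N)$.
\end{proof}

\section{Separating finite sets at a single scale}
\label{sec:single}

The upper bound will represent a cloud by the finite set of its views from different frames.
Each view is a long vector, so we first study finite sets in a high dimension.
In sections~\ref{sec:single} and~\ref{sec:scales}, the space $\R^d$ has the maximum norm.
For $k\geq 2$, let $\Sets_k^d$ consist of its non-empty subsets with at most $k$ points, with the metric $\HD$.

\begin{dfn}[separating family]
A finite family $\F$ of 1-Lipschitz functions $\Sets_k^d\to[0,1]$ is \emph{$(K,R)$-separating} if any sets $X,Y\in\Sets_k^d$ in $[0,R]^d$ with $\HD(X,Y)\geq K$ have $|f(X)-f(Y)|\geq 1/4$ for some $f\in\F$.
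Here $K,R$ are positive integers.
\bs
\end{dfn}

\begin{thm}[separation with a logarithmic gap]
\label{thm:single}
For $K=40\lfloor\log k\rfloor+44$ and any $d,R$, there is a $(K,R)$-separating family of size $(kdR)^{O(1)}$.
\end{thm}

The first step packs any number of tests into one random function.

\begin{lem}[a race of tests]
\label{lem:race}
Take a finite set of at least two labels $a$.
Give each label a 2-Lipschitz \emph{test} $s_a:\Sets_k^d\to[0,1]$ and a positive \emph{weight} $w_a$ such that $\ln w_a$ is $\lambda$-Lipschitz on $\Sets_k^d$, where $\lambda>0$.
Say that $a$ \emph{distinguishes} $X$ from $Y$ if $s_a(X)=1$ and $s_a(Y)=0$.
Then there is a random 2-Lipschitz function $f:\Sets_k^d\to[0,1]$ such that, for all $X,Y$,
$$\Pr[f(X)=1,\ f(Y)=0]\geq\frac{e^{-\lambda}}{4}\cdot\frac{\sum\{w_a(X)\mid a\text{ distinguishes }X\text{ from }Y\}}{\sum_a w_a(X)}.$$
\end{lem}
\begin{proof}
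Take independent exponential variables $\xi_a$ of mean 1, and independently mark each label with probability $1/2$.
The score $\lambda^{-1}\ln(w_a/\xi_a)$ is 1-Lipschitz.
Let $\lead_a$ be the score of $a$ minus the largest other score.
Let $f$ be the maximum of $0$ and of $\min\{s_a,\lead_a\}$ over all marked $a$.

The events $\lead_a(X)\geq 1$ are disjoint.
With all weights taken at $X$, their probabilities are
$$\frac{e^{-\lambda}w_a}{e^{-\lambda}w_a+\sum_{a'\neq a}w_{a'}}\geq\frac{e^{-\lambda}w_a}{\sum_{a'}w_{a'}}.$$
Suppose that this event holds for a distinguishing label $a$.
At most one label $a'$ has a positive lead at $Y$.
With probability at least $1/4$, the label $a$ is marked and $a'$, if it exists and differs from $a$, is not.
Then $f(X)=1$ and $f(Y)=0$.
\end{proof}

Set $r=\lfloor\log k\rfloor+1$ and $W=20r$, so that $K=2W+4$.
Assume that $R\geq K$, otherwise there is nothing to separate.
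A \emph{half-space} will mean one of the $h=2d(R+1)$ sets $\{z_i\leq\tau\}$ and $\{z_i\geq\tau\}$ with $\tau\in\{0,\dots,R\}$.
Let $\dep(z,H)$ be $\tau-z_i$ or $z_i-\tau$, respectively.
Call $\{z_i\leq\tau\}$ and $\{z_i\geq\tau'\}$ \emph{opposite} if $\tau'-\tau\geq 2W$.
\medskip

The number of points in an intersection of half-spaces is not continuous in $\HD$.
The next definition gives a Lipschitz substitute for its logarithm.

\begin{dfn}[potential and gain]
An \emph{address} $c$ is any set of half-spaces.
Let $\varphi_c(z)$ be the maximum of $0$ and of $-\dep(z,H)$ over $H\in c$.
Write $c+H=c\cup\{H\}$.
For $X\in\Sets_k^d$, define
$$L_0(c)=\min\Big\{W,\ \min_{z\in X}\varphi_c(z)\Big\},\qquad
L_{j+1}(c)=\min_{H,H'\text{ opposite}}\max\{L_j(c+H),\,L_j(c+H')\}.$$
The \emph{potential} is $\Psi_X(c)=\frac1r\sum_{j=0}^{r-1}(W-L_j(c))$.
Set $\gain_X(c,H)=\Psi_X(c)-\Psi_X(c+H)$.
\bs
\end{dfn}

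\begin{lem}[one of two opposite half-spaces gains]
\label{lem:gain}
The potential $\Psi_X(c)$ lies in $[0,W]$ and is 1-Lipschitz in $X$.
If $\varphi_c(x)\leq W/2$ for some $x\in X$, then $\gain_X(c,H)+\gain_X(c,H')\geq 10$ for all opposite $H,H'$.
\end{lem}
\begin{proof}
By induction, $L_j(c)$ lies in $[0,W]$, is 1-Lipschitz in $X$ and does not decrease when $c$ grows.
No point has depth greater than $-W$ in two opposite half-spaces.
So, again by induction, $L_j(c)<W$ implies that $\varphi_c<W$ at $2^j$ or more points of $X$.
Since $2^r>k$, we get $L_r(c)=W$.

Both numbers $L_j(c+H)-L_j(c)$ and $L_j(c+H')-L_j(c)$ are non-negative, and one of them is at least $L_{j+1}(c)-L_j(c)$.
Summing over $j<r$ shows that the two gains add up to at least $(W-L_0(c))/r\geq 10$.
\end{proof}

An address $c$ is \emph{good} for $x\in X$ if $\varphi_c(x)\leq W/2$ and $\gain_X(c,H)\leq 3$ for all half-spaces $H\ni x$.
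A good address need not isolate $x$ from the rest of $X$.
It locates $x$ through the gains, because all half-spaces far from $x$ gain at least 7.

\begin{lem}[random addresses are good]
\label{lem:good}
For $x\in X$, let $\pi(c\mid x,X)$ be the probability distribution on addresses proportional to $h^{-2E(c)}$, where $E(c)=\Psi_X(c)+|c|+4\varphi_c(x)$.
The addresses that are good for $x$ have total probability at least $1/2$.
\end{lem}
\begin{proof}
The empty address has $E\leq W$.
Any address with $\varphi_c(x)>W/2$ has $E(c)>|c|+2W$.
So such addresses have total probability at most $h^{-2W}(1+h^{-2})^h\leq 1/4$.

If $\gain_X(c,H)>3$ for some $H\ni x$, then $H\notin c$ and $\varphi_{c+H}(x)=\varphi_c(x)$.
Hence $E(c+H)<E(c)-2$, so $c+H$ is at least $h^4$ times more likely than $c$.
Any address arises as $c+H$ in this way from at most $h$ addresses $c$.
So such $c$ have total probability at most $h^{-3}\leq 1/4$.
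\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $\clip$ send a real number to the nearest point of $[0,1]$.
For each address $c$, introduce $h+1$ labels $(c,H)$ and $(c,*)$ with the 2-Lipschitz tests
\begin{align*}
s_{c,H}(Z)&=\clip(\gain_Z(c,H)-4),\\
s_{c,*}(Z)&=1-\clip\Big(\min_{z\in Z}\max_H\min\{\dep(z,H),\ \gain_Z(c,H)-3\}\Big).
\end{align*}
Give all these labels the weight $w_c(Z)=\max_{z\in Z}\pi(c\mid z,Z)$.
Moving $z$ and $Z$ by at most $\de$ changes every $E(c)$ by at most $5\de$.
So $\ln w_c$ is $\lambda$-Lipschitz for $\lambda=20\ln h$.
The total weight of all labels is at most $k(h+1)$.

Let $X,Y\subset[0,R]^d$, let $x\in X$ have $\dist(x,Y)\geq 2W+3$, and let $c$ be good for $x$.
We claim that one of the labels of $c$ distinguishes $X$ from $Y$.
Each $y\in Y$ differs from $x$ by at least $2W+3$ in some coordinate $i$.
If $y_i>x_i$, take $H=\{z_i\leq\lceil x_i\rceil\}$ and $H_y=\{z_i\geq\lfloor y_i\rfloor-1\}$, and choose them symmetrically if $y_i<x_i$.
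These half-spaces are opposite, with $x\in H$ and $\dep(y,H_y)\geq 1$.
Lemma~\ref{lem:gain} gives $\gain_X(c,H_y)\geq 7$.

If $\gain_Y(c,H_y)\leq 4$ for some $y$, the label $(c,H_y)$ distinguishes $X$ from $Y$.
Otherwise the half-spaces $H_y$ show that $s_{c,*}(Y)=0$, while the point $z=x$ shows that $s_{c,*}(X)=1$.
This proves the claim.

By Lemmas~\ref{lem:race} and~\ref{lem:good}, the random function $f$ has $f(X)=1$ and $f(Y)=0$ with probability at least $\alpha=h^{-20}/(8k(h+1))$.
There are at most $(8R+1)^{2kd}$ pairs of sets in the grid $\frac18\Z^d\cap[0,R]^d$.
By the union bound, some $1+\lceil 2kd\ln(8R+1)/\alpha\rceil$ samples of $f$ achieve the difference 1 on all grid pairs with $\HD\geq 2W+3$.

Rounding to the grid moves a set by at most $1/16$ and changes $f$ by at most $1/8$.
So any pair in $[0,R]^d$ with $\HD\geq K$ gets a difference of at least $3/4$.
The halves of the sampled functions form the required family.
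\end{proof}

\section{From one scale to all scales through lives of clusters}
\label{sec:scales}

A finite list of functions has to serve infinitely many scales and locations.
Here we use the principle behind the mergegram: clusters with a long life survive a perturbation, so they can be numbered consistently.

\begin{dfn}[cells and their life]
A \emph{gap} of $X\in\Sets_k^d$ is an open interval between successive points of a coordinate projection $X_i\subset\R$.
List the lengths of the gaps of all $d$ projections as $g_1\geq g_2\geq\dots$, followed by zeros, and set $g_0=+\infty$.
For an integer $q\geq 0$, the \emph{life} is $l_q(X)=g_q-g_{q+1}$.

If $l_q(X)>0$, the $q$ longest gaps are well-defined.
Assign to $x\in X$ the vector whose $i$-th entry counts those of them that belong to $X_i$ and lie to the left of $x_i$.
Points with the same vector form a \emph{$q$-cell}.
The cells are numbered in the lexicographic order of their vectors.
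\bs
\end{dfn}

\begin{lem}[stability of cells]
\label{lem:cells}
If $\HD(X,Y)\leq\de$, then $|l_q(X)-l_q(Y)|\leq 4\de$ for $q\geq 1$.
If also $l_q(X)>4\de$, then $X,Y$ have equally many $q$-cells, and cells with the same number are within the Hausdorff distance $\de$.
\end{lem}
\begin{proof}
Let $(a,b)$ be a gap of $X_i$ longer than $2\de$.
Then $Y_i$ misses $(a+\de,b-\de)$ but has points within $\de$ of $a$ and of $b$.
So this smaller interval lies in a gap of $Y_i$, and different gaps of $X_i$ give different gaps of $Y_i$.
By symmetry, $|g_q(X)-g_q(Y)|\leq 2\de$ for all $q\geq 1$.

If $l_q(X)>4\de$, the $q$ longest gaps of $X$ give gaps of $Y$ longer than $g_{q+1}(X)+2\de\geq g_{q+1}(Y)$.
These are the $q$ longest gaps of $Y$, and each contains the midpoint of the original gap.
Points $x\in X$ and $y\in Y$ within $\de$ of each other lie on the same side of every such midpoint, so they get the same vector.
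\end{proof}

For $j\in\Z$, define the 1-Lipschitz \emph{window} $\omega_j(u)=\max\{0,\min\{u-2^j,\,2^{j+4}-u\}\}$.
For a given $u$, at most one $j$ in each residue class modulo 4 has $\omega_j(u)>0$.
We have $\omega_j\geq 2^j$ on $I_j=[2^{j+1},2^{j+3}]$.
Any two positive numbers within a factor 2 of each other lie in a common interval $I_j$.

\begin{thm}[all scales]
\label{thm:scales}
Let $\F$ be $(K,R)$-separating for $R=2600k^2dK$.
Then there is a map $F:\Sets_k^d\to\ell_\infty^N$ with $N\leq(kdK)^{O(1)}|\F|$ such that, for all $X,Y\in\Sets_k^d$,
$$\HD(X,Y)/(160K)\leq\|F(X)-F(Y)\|_\infty\leq\HD(X,Y).$$
\end{thm}
\begin{proof}
\emph{The coordinates.}
Fix $q\leq kd$ and a cell number.
Write $P(X)$ for this $q$-cell and set $u(X)=l_q(X)/4$.
Let $G(P,u)\geq 0$ change by at most $2\de$ when $P$ and $u$ both change by at most $\de$.
Set
$$\hat G(X)=\min\{u(X),\ G(P(X),u(X))\}$$
if the cell exists, and $\hat G(X)=0$ otherwise.
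For $q=0$ we have $u=+\infty$ and use only functions $G$ independent of $u$.

The function $\hat G$ is 2-Lipschitz.
Indeed, let $\HD(X,Y)=\de$.
If $X$ has no such cell or $u(X)\leq\de$, then $\hat G(X)\leq\de$.
Otherwise Lemma~\ref{lem:cells} gives $\hat G(X)\leq\hat G(Y)+2\de$.

An \emph{extreme} $e(P)$ is one of the $2d$ numbers $\min P_i$, $\max P_i$.
Let $P^\circ$ be the translate of $P$ with all $\min P^\circ_i=0$.
For each residue $a$ modulo 4, take the functions
\begin{align*}
G(P,u)&=\max_{j\equiv a}\ \min\big\{\omega_j(u),\ \dist\big(e(P),\,2^j(\Z+b/4)\big)\big\}, && b=0,1,2,3,\quad q\geq 1,\\
G(P,u)&=\max_{j\equiv a}\ \min\big\{\omega_j(\diam P),\ 2^{j-b}f(P^\circ/2^{j-b})\big\}, && b=0,\dots,\lfloor\log R\rfloor,\quad f\in\F.
\end{align*}
The coordinates of $2F$ are all resulting functions $\hat G$ and the extremes $e(X)$.
This gives the required dimension and the upper inequality.
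\smallskip

\emph{The lower inequality.}
Let $\de=\HD(X,Y)>0$, and take the largest $q$ with $l_q(X)\geq 128\de$.
Since $g_{kd}=0$, we have $g_{q+1}(X)\leq 128kd\de$.
By Lemma~\ref{lem:cells}, some corresponding cells $P\subset X$ and $Q\subset Y$ have $\HD(P,Q)=\de$.
Both cells have diameters at most $130k^2d\de$.
Also $u(X)\geq 32\de$ and $u(Y)\geq 31\de$.

Suppose that $|e(P)-e(Q)|\geq\de/8$ for some extreme.
If $q=0$, this extreme is itself a coordinate of $2F$.
If $q\geq 1$, choose $j$ with $u(X),u(Y)\in I_j$.
Then $|e(P)-e(Q)|\leq\de\leq 2^j/4$.
For a suitable $b$, both extremes lie in an interval on which the distance to $2^j(\Z+b/4)$ has slope 1.
This distance is at most $2^{j-1}$, so neither the window nor $u$ truncates it.
Hence a coordinate of the first type differs by at least $\de/8$.

Otherwise $\HD(P^\circ,Q^\circ)\geq 7\de/8$.
So the larger diameter of $P,Q$ is at least $7\de/8$, while the two diameters differ by at most $\de/4$.
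Choose $j$ with both diameters in $I_j$, which gives $2^j>\de/10$.
Let $t$ be the power of 2 with $\de/(20K)<t\leq\de/(10K)$.
Then $t=2^{j-b}$ for an allowed $b$.
The sets $P^\circ/t$ and $Q^\circ/t$ lie in $[0,R]^d$ and are at least $K$ apart, so some $f\in\F$ differs on them by at least $1/4$.
The values $tf\leq t$ are not truncated.
Hence a coordinate of the second type differs by at least $t/4\geq\de/(80K)$.
\end{proof}

\begin{cor}[embeddings of finite sets]
\label{cor:sets}
The space $\Sets_k^d$ has a 1-Lipschitz map to $\ell_\infty^N$

\noindent(a) with $N=(kd)^{O(1)}$ that shrinks distances by a factor of at most $O(\log k)$;

\noindent(b) with $N=(kd)^{O(d)}$ that shrinks distances by a factor of at most $320$.
\end{cor}
\begin{proof}
Part (a) combines Theorems~\ref{thm:single} and~\ref{thm:scales}.
For (b), the functions $\min\{1,\dist(z,X)\}$ for $z\in\{0,\dots,R\}^d$ form a $(2,R)$-separating family.
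\end{proof}

\section{A stable diagram with a logarithmic distortion}
\label{sec:upper}

In this section $m$ is fixed, and $C$ denotes constants that depend only on $m$.
To remove isometries, we use a Gram--Schmidt process that stays Lipschitz on degenerate frames.

\begin{dfn}[view and defect of a frame]
A \emph{frame} of a cloud $A\subset\R^m$ is any tuple $\tau=(a_0,\dots,a_m)\in A^{m+1}$.
For $a\in A$, set $r_0(a)=a-a_0$.
For $j=1,\dots,m$, define
$$h_j=\max_{a\in A}|r_{j-1}(a)|,\quad u_j=\frac{r_{j-1}(a_j)}{h_j},\quad c_j(a)=\langle r_{j-1}(a),u_j\rangle,\quad r_j(a)=r_{j-1}(a)-c_j(a)u_j,$$
where $u_j=0$ if $h_j=0$.
The \emph{view} is the cloud $A^\tau=\{(c_1(a),\dots,c_m(a))\mid a\in A\}$.
The \emph{defect} is $\varepsilon(\tau)=\max_j(h_j-|r_{j-1}(a_j)|)$.
Both are unchanged when an isometry moves $A$ together with $\tau$.
\bs
\end{dfn}

\begin{lem}[properties of views]
\label{lem:views}
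(a) Let $\HD(A,B)\leq\de$, and let frames $\tau=(a_j)$ of $A$ and $\tau'=(b_j)$ of $B$ have all $|a_j-b_j|\leq\de$.
Then $\HD(A^\tau,B^{\tau'})\leq C\de$ and $|\varepsilon(\tau)-\varepsilon(\tau')|\leq C\de$.

\noindent(b) Every frame has $\EH(A,A^\tau)\leq C\varepsilon(\tau)$, and some frame has defect $0$.
\end{lem}
\begin{proof}
(a) Mark the quantities for $B$ by primes.
Suppose that $|r_{j-1}(a)-r'_{j-1}(b)|\leq\eta$ whenever $|a-b|\leq\de$, which holds for $j=1$ with $\eta=2\de$.
Then $|h_j-h'_j|\leq\eta$ and $|h_ju_j-h'_ju'_j|\leq\eta$.
Since $|u'_j|\leq 1$, we get $h_j|u_j-u'_j|\leq 2\eta$.
Hence $|c_j(a)-c'_j(b)|\leq 3\eta$ and $|r_j(a)-r'_j(b)|\leq 6\eta$.
Induction on $j$ proves both claims.
\smallskip

(b) Choose an orthonormal basis $v_1,\dots,v_m$ such that $u_j\in E_j=\mathrm{span}(v_1,\dots,v_j)$ and $\langle u_j,v_j\rangle\geq 0$.
Then $r_j(a)-r_0(a)\in E_j$.
Let $\eta_j$ be the largest length of the projection of $r_j(a)$ to $E_j$ over $a\in A$, with $\eta_0=0$.

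The vector $h_ju_j\in E_j$ has a length in $[h_j-\varepsilon(\tau),h_j]$, and its projection to $E_{j-1}$ has length at most $\eta_{j-1}$.
Hence $h_j|u_j-v_j|\leq\beta_j$, where $\beta_j=\varepsilon(\tau)+2\eta_{j-1}$.
As $\langle r_{j-1}(a),v_j\rangle=\langle r_0(a),v_j\rangle$, we get
$$|c_j(a)-\langle r_0(a),v_j\rangle|\leq\beta_j,\qquad |c_j(a)u_j-\langle r_{j-1}(a),v_j\rangle v_j|\leq 2\beta_j.$$
The second inequality gives $\eta_j\leq\eta_{j-1}+2\beta_j$, so all $\beta_j\leq C\varepsilon(\tau)$.
By the first inequality, $A^\tau$ is within $C\varepsilon(\tau)$ of the cloud $A-a_0$ written in the basis $(v_j)$.
Choosing each $a_j$ to attain $h_j$ gives the defect $0$.
\end{proof}

\begin{thm}[a stable vector]
\label{thm:vector}
For every $n\geq 2$, there is a stable invariant $V_n$ of all clouds in $\R^m$ with values in $\ell_\infty^N$, $N\leq n^C$, whose distortion on clouds of at most $n$ points is at most $C\log n$.
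\end{thm}
\begin{proof}
Let $F$ be the map on $\Sets_n^m$ from Corollary~\ref{cor:sets}(b).
For a cloud $A$ of at most $n$ points, set
$$X(A)=\{(F(A^\tau),\varepsilon(\tau))\mid\tau\in A^{m+1}\}\in\Sets_k^d,\qquad k=n^{m+1},\quad d\leq n^C.$$
This set is an isometry invariant, so Lemma~\ref{lem:views}(a) gives $\HD(X(A),X(B))\leq C\,\EH(A,B)$.

Conversely, let $\eta=\HD(X(A),X(B))$ and take a frame $\tau$ of $A$ with defect $0$.
Some frame $\tau'$ of $B$ has $\varepsilon(\tau')\leq\eta$ and $\HD(A^\tau,B^{\tau'})\leq C\eta$.
Lemma~\ref{lem:views}(b) gives $\EH(A,B)\leq C\eta$.

Now apply the map of Corollary~\ref{cor:sets}(a) to $X(A)$ and divide by a constant to get a stable invariant.
Extend each coordinate $v$ to all clouds by McShane's formula $A\mapsto\inf_{|B|\leq n}(v(B)+\EH(A,B))$, which keeps it 1-Lipschitz.
\end{proof}

\begin{thm}[one diagram for all cloud sizes]
\label{thm:diagram}
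For every $m$, there are a constant $C$ and a map $\Phi$ from clouds in $\R^m$ to diagrams such that $\Phi(A)$ has at most $|A|^C$ dots and, for all clouds $A,B$,
$$\frac{\EH(A,B)}{C\log(2|A|)}\leq\BD(\Phi(A),\Phi(B))\leq\EH(A,B).$$
In particular, $\Phi$ is a complete isometry invariant.
If $\de=\EH(A,B)>0$, the number $|A|$ in the lower bound can be replaced by the least number $\nu$ of balls of radius $\de$ that cover $A$.
\end{thm}
\begin{proof}
\emph{The diagram.}
Choose an integer $\La_0\geq 1$ such that $V_{2^i}$ has distortion at most $\La_i=i\La_0$ for all $i\geq 1$.
For $i\geq 0$, let $\rho_i(A)$ be the infimum of $\EH(A,A')$ over clouds $A'$ of at most $2^i$ points.
Take any $i\geq 1$, a coordinate $v$ of $V_{2^i}$, and integers $j$ and $0\leq b<162\La_i$.
These data define the stable function
$$\psi(A)=\min\big\{2^j,\ \omega_j(\rho_{i-1}(A)),\ \dist\big(v(A),\,2^{j-1}(b+162\La_i\Z)\big)\big\}.$$
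If $\psi(A)>0$, then $2^{i-1}<|A|$, and $j$ takes one of at most four values determined by $i$ and $A$.
So at most $|A|^C$ functions $\psi$ are positive at $A$.

Give the countably many functions $\psi$ disjoint closed intervals in $\R$, of lengths $2^{j+1}$ and with centres $z_\psi$.
Let $\Phi(A)$ consist of the dots $(z_\psi-\psi(A),\,z_\psi+\psi(A))$ with $\psi(A)>0$.
Such a dot is at the distance $\psi(A)$ from the diagonal, and at least as far from all dots of other intervals.
Hence
$$\BD(\Phi(A),\Phi(B))=\max_\psi|\psi(A)-\psi(B)|\leq\EH(A,B).$$

\emph{The lower bound.}
Let $\de=\EH(A,B)>0$.
Take the least $i\geq 0$ for which both $\rho_i(A)$ and $\rho_i(B)$ are less than $\de/(10\La_i)$.
Then $i\geq 1$, because all one-point clouds are isometric.
Each of $A,B$ is covered by $\nu$ balls of radius $2\de$.
So the condition on $i\geq 1$ holds as soon as $2^i\geq\nu(Ci)^m$, and therefore $\La_i\leq C\log(2\nu)$.

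Approximate $A,B$ within $\de/(10\La_i)$ by clouds of at most $2^i$ points.
The approximations are at least $0.8\de$ apart, so some coordinate $v$ of $V_{2^i}$ differs on them by at least $0.8\de/\La_i$.
By stability,
$$0.6\de/\La_i\leq|v(A)-v(B)|\leq\de.$$
By the minimality of $i$, one of the clouds has $\rho_{i-1}\geq\de/(10\La_i)$.
The rest of the argument is symmetric, so let this cloud be $A$.
Choose $j$ with $2^{j+1}\leq\rho_{i-1}(A)<2^{j+2}$.
Then $\omega_j(\rho_{i-1}(A))\geq 2^j$ and $\de<80\La_i2^{j-1}$.

Take $z\in 2^{j-1}\Z$ within $2^{j-1}$ of $v(B)$ such that $v(B)$ lies between $z$ and $v(A)$.
Choose $b$ whose progression contains $z$.
As $|v(A)-z|\leq 81\La_i2^{j-1}$, no point of this progression is closer to $v(A)$ than $z$.
Hence $\psi(A)=\min\{2^j,|v(A)-z|\}$, while $\psi(B)\leq|v(B)-z|$.
We conclude that
$$\psi(A)-\psi(B)\geq\min\{2^{j-1},\ |v(A)-v(B)|\}\geq\frac{\de}{80\La_i}\geq\frac{\de}{C\log(2\nu)}.$$
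Finally, $\nu\leq|A|$.
\end{proof}

\section{Conclusions and open problems}
\label{sec:conclusions}

In any fixed dimension $m\geq 2$, the best distortion of a stable diagram of polynomial size lies between $c\log n/\log\log n$ and $C\log n$.
The same bounds hold for stable vectors of polynomial length, even when the norm can be chosen freely.
The lower bound therefore applies to every stable isometry-invariant feature vector of this length, whether designed by hand or learned.
\medskip

The loss comes from combining isometry invariance with a single diagram or vector.
Clouds in a fixed position have vectors of constant distortion by Corollary~\ref{cor:sets}(b).
The invariant $X(A)$ in the proof of Theorem~\ref{thm:vector} also has polynomial size and constant distortion, but it is a set of long vectors.
\medskip

The diagram of Theorem~\ref{thm:diagram} keeps the stability of the mergegram and gives up two of its other properties.
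First, it does not scale with a cloud, which is unavoidable for $m\geq 3$ by Proposition~\ref{prop:scaling}.
Second, only its size is proved to be polynomial, and no bound on a running time is claimed.
It remains open whether the distortion $O(\log n)$ can be reached in polynomial time, and whether the factor $\log\log n$ between the two bounds can be removed.

\end{document}
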